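# Delay Tolerance of Stochastic Fixed-Point Methods: Lower Bounds in Nearly Linear Dimension and Their Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of reducing the residual of a nonexpansive operator on $\mathbb R^p$ to $\epsilon$. A fixed point lies within distance $R\ge4\epsilon$, and each oracle answer is unbiased, has variance at most $\sigma^2$, and arrives $\tau$ iterations late. A dimension-free method needs $\widetilde{\mathcal O}(\sigma^2/\epsilon^2+\tau R/\epsilon)$ iterations. We prove that this bound is optimal among all randomized methods, up to logarithmic factors, as soon as $p\ge R/\epsilon$, provided that $\tau\le p^{3/2}\sigma^2/R^2$. In particular, whenever $p\ge R/\epsilon$, the largest delay compatible with the statistically optimal rate is $\widetilde\Theta(\sigma^2/(R\epsilon))$. Our bound is nearly linear in the dimension, whereas earlier round lower bounds for highly parallel randomized methods stop at about $\sqrt p$ rounds. The proof rests on an unbiased oracle that conceals the small amount of information which a hard instance leaks. The same framework applies to Lipschitz stochastic convex minimization. For $p^{-1/2}\le\epsilon\le p^{-1/4}$, it shows that the known depth $\widetilde{\mathcal O}(p^{1/3}\epsilon^{-2/3})$ is optimal among methods using $\widetilde{\mathcal O}(p^2\epsilon^2)$ stochastic gradients, which include all sample-optimal methods.

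## 1 Introduction

**(a) Problem statement.** Given $F:\mathbb R^p\to\mathbb R^p$, put $G:=\mathbb I-F$ and consider the equation

$$Gx^\star=0.\tag{CE}$$

We use the stochastic setting of Nguyen-Trung and Tran-Dinh [15, Section 4.2].

**Assumption 1.**

(i) $F$ is nonexpansive, and (CE) has a solution with $\|x^\star\|\le R$.

(ii) A call at $x$ returns $\mathbf G(x,\xi)$ for a fresh, independent sample $\xi$. For every $x$,
$$\mathbb E\,\mathbf G(x,\xi)=Gx,\qquad \mathbb E\|\mathbf G(x,\xi)-Gx\|^2\le\sigma^2.$$

A *method with delay* $\tau\ge1$ makes one call, at a point $y^k$, in each iteration $k=0,1,\dots$. The point $y^k$ is an arbitrary measurable function of internal random bits and of the answers to the calls $j\le k-\tau$. No answer is lost, and memory and computation are free. We write $K^\star$ for the least $K$ such that some method guarantees $\mathbb E\|Gy^K\|^2\le\epsilon^2$ under Assumption 1.

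**(b) Motivation.** The accelerated framework of [15] has iteration bounds that grow linearly with the delay. Its authors regard this dependence as optimal, citing a lower bound from optimization [4].

Their problem, however, is posed in a fixed space $\mathbb R^p$, and there the question is delicate. While waiting for one answer, a method can send $\tau-1$ further queries. In nonsmooth convex minimization, random queries of this kind reduce the number of sequential rounds as soon as it exceeds $\sqrt p$ [7]. They can do so without increasing the number of stochastic gradients beyond logarithmic factors [8].

We ask whether stochastic fixed-point methods can hide their delays in the same way. The natural range is $p\ge R/\epsilon$. Below it, the dimension-free rate ceases to be optimal even without noise or delay, because $\mathcal O(p\log(R/\epsilon))$ evaluations suffice [12].

**(c) Contributions.**

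(i) We give a general *leakage condition* under which a family of instances admits an unbiased, bounded-variance oracle that forces many sequential rounds (Theorem 1).

(ii) We prove that a randomized method for (CE) making $W$ calls needs
$$\widetilde\Omega\Big(\min\Big\{\frac R\epsilon,\ p,\ \sqrt p+\frac{p^{3/2}\sigma^2}{W\epsilon^2}\Big\}\Big)$$
rounds (Theorem 2). For $p\ge R/\epsilon$, even $\sqrt p\,\sigma^2/\epsilon^2$ calls therefore save at most logarithmic factors in the number of rounds.

(iii) For $4\le R/\epsilon\le p$, we determine the tolerable delay up to logarithmic factors. If also $\tau\le p^{3/2}\sigma^2/R^2$, we obtain $K^\star=\widetilde\Theta(\sigma^2/\epsilon^2+\tau R/\epsilon)$ (Corollary 1).

(iv) For stochastic convex minimization with $p^{-1/2}\le\epsilon\le p^{-1/4}$, we show that the depth attained in [8] is optimal, up to logarithmic factors, among methods making $\widetilde{\mathcal O}(p^2\epsilon^2)$ calls (Theorem 4 and Corollary 2).

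***Construction and analysis highlights.*** First, earlier hard instances are *exactly* independent of the undiscovered directions at typical queries. This costs a margin for every direction, and the margins add up. We let the operator depend weakly on these directions, and we use the noise to conceal that dependence.

Second, the oracle has no memory, so it cannot know which directions have been discovered. We build one estimator that, with high probability, agrees with the estimator of any sufficiently accurate truncation of the instance.

Third, our operator is built from the increments of a running maximum. These order the hidden directions without a margin for each one. Our convex instance still needs such margins, which explains the different exponents in the two applications.

**(d) Related work and comparison.**

*(i) Fixed-point methods.* The optimal deterministic residual rate in high dimension is of order $R/k$ [18]. Near-optimal sample complexity follows from recursive regularization [1, 10, 11], and more recently from single-loop methods [21]. Our upper bound is a mini-batch version of recursive regularization and is included for completeness.

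*(ii) Lower bounds with delays.* Arjevani, Shamir and Srebro [4] treat span methods, and Woodworth et al. [20] treat general methods in very high dimension. The closest result for operators is due to Censor and Shehu [9]. They prove that a delay multiplies the complexity of monotone variational inequalities by $\tau$, for exact oracles and randomized methods, in a dimension that grows polynomially with the horizon. A depth bound for affine monotone fields, in a dimension quadratic in the depth, appears in [17].

*(iii) Parallel lower bounds.* Nemirovski's hidden-frame construction [14] gives about $p^{1/3}$ rounds; see [16] for recent bounds in other geometries. Bubeck et al. [7] introduced a *wall function* and reached about $\sqrt p$ rounds. To our knowledge, no stronger bound was available for highly parallel randomized methods on the problems considered here, even with stochastic oracles.

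*(iv) Borrowed ideas.* The hidden frame and the wall come from [14, 7], although our wall is different and only approximately hidden. Its analysis uses the small width of the cone of monotone sequences, familiar from [2]. Revealing a direction only on a rare event is the idea behind probabilistic zero-chains [3]. Our estimator combines randomized telescoping sums [19] with rounding to a randomly shifted grid, as in [13]. The running maximum is the discrete Skorokhod reflection map.

**(e) Paper outline.** Section 2 collects notation and tools. Section 3 develops the framework, and Section 4 applies it. The technical lemmas are proved in the appendix.

## 2 Background and Mathematical Tools

### 2.1 Basic concepts

Norms are Euclidean, and $t_+:=\max\{t,0\}$. We write $[t]_0^b:=\min\{t_+,b\}$. The letters $c,C$ denote positive absolute constants. A tilde hides powers of logarithms of the problem parameters.

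An operator $g$ is $\beta$-co-coercive if $\langle gx-gx',x-x'\rangle\ge\beta\|gx-gx'\|^2$ for all $x,x'$. Equivalently, $\mathbb I-2\beta g$ is nonexpansive. We use two standard facts.

- If a convex function has a $\Lambda$-Lipschitz gradient, then that gradient is $1/\Lambda$-co-coercive (the Baillon–Haddad theorem [6]).
- If $u$ is uniform on the unit sphere of $\mathbb R^m$ and $\|e\|=1$, then by [5, Lemma 2.2],
$$\mathbb P(|\langle u,e\rangle|>\alpha)\le2e^{-m\alpha^2/2}.\tag{1}$$

### 2.2 Delays and parallel rounds

An *$(N,W)$-method* makes at most $W\ge1$ calls in at most $N$ rounds and then returns a point $\hat x$. The queries in a round may depend on random bits and on all answers from earlier rounds.

Grouping iterations into blocks of length $\tau$ shows that a method with delay $\tau$ and output $y^K$ is a $(\lfloor K/\tau\rfloor,K)$-method. Conversely, a round of $b$ calls can be executed in $b+\tau-1$ iterations. Hence an $(N,W)$-method runs in at most $W+N(\tau-1)$ iterations.

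## 3 Lower-Bound Framework for Delayed Stochastic Oracles

### 3.1 The hidden frame

Fix the budget $W$ and put
$$L:=\log(8pW),\qquad \alpha:=4\sqrt{L/p},\qquad \lambda:=\alpha\sqrt L=4L/\sqrt p.$$
Throughout, $n\ge1$ is an integer satisfying
$$\lambda^2n\le10^{-4}.\tag{2}$$
In particular, $n\le p/2$, $\alpha\le\lambda$, and $\sum_{i\le n}1/i\le L$.

Let $v_1,\dots,v_n$ be a uniformly random orthonormal frame in $\mathbb R^p$. Put $c_j:=v_1+\dots+v_j$ and $c_0:=0$. Let $\Pi_k$ be the orthogonal projector onto $\{v_1,\dots,v_k\}^\perp$. We call $x$ **$k$-generic** if
$$|\langle x,c_j-c_i\rangle|\le\alpha\sqrt{j-i}\;\|\Pi_kx\|\qquad\text{for all }k\le i<j\le n.\tag{3}$$
This property is invariant under positive scaling of $x$.

Given $v_1,\dots,v_k$, each vector $(c_j-c_i)/\sqrt{j-i}$ in (3) is uniform on the unit sphere of a space of dimension at least $p/2$. If $x$ is a function of $v_1,\dots,v_k$, then (1) gives
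$$\mathbb P(x\text{ is not $k$-generic}\mid v_1,\dots,v_k)\le p^2e^{-4L}.\tag{4}$$

### 3.2 Key properties of two building blocks

**(a) An estimator that is stable under truncation.** Consider vectors $g_0,\dots,g_n$ and reals $\Omega_0,\dots,\Omega_n$ such that
$$\|g_j-g_i\|^2\le\Omega_j-\Omega_i\qquad(0\le i\le j\le n).\tag{5}$$
Let $\varphi$ be the piecewise affine curve with $\varphi(\Omega_j)=g_j$, extended by $g_0$ to the left of $\Omega_0$. It is well defined by (5).

Given $\sigma>0$, put $D:=\lceil\log_2(10W)\rceil$ and $\eta:=\sigma^2/(6(D+1))$. A sample is $\xi=(U,\chi_1,\dots,\chi_{D+1})$. Its entries are independent, $U$ is uniform on $[0,\eta)$, and $\chi_d$ is Bernoulli with mean $2^{-d}$.

Fix $l\le n$. For $0\le d\le D$, let $t_d$ be the largest point of the grid $U+2^{-d}\eta\mathbb Z$ that does not exceed $\Omega_l$. Put $t_{D+1}:=\Omega_l$ and
$$\mathbf g_l(\xi):=\varphi(t_0)+\sum_{d=1}^{D+1}2^d\chi_d\big(\varphi(t_d)-\varphi(t_{d-1})\big).\tag{6}$$
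This vector depends only on $\xi$ and on the pairs $(g_j,\Omega_j)$ with $j\le l$.

Finally, let $d^*$ be the largest $d$ with $\chi_d=1$, or $0$ if there is none. Put $\Gamma(\xi):=U+2^{-d^*}\eta\mathbb Z$.

**Lemma 1.** *Under (5), the following statements hold.*

(i) $\mathbb E\,\mathbf g_n=g_n$ *and* $\mathbb E\|\mathbf g_n-g_n\|^2\le\sigma^2$.

(ii) *If $\chi_{D+1}=0$ and $\Gamma(\xi)\cap(\Omega_l,\Omega_n]=\emptyset$, then $\mathbf g_l(\xi)=\mathbf g_n(\xi)$.*

(iii) *A fixed interval of length $\ell$ meets $\Gamma(\xi)$ with probability at most $54L^2\ell/\sigma^2$. Moreover, $\mathbb P(\chi_{D+1}=1)\le1/(20W)$.*

**(b) An approximately hidden wall.** For $\rho>0$ and $0\le l\le n$, define
$$Z_l:=\Big\{\zeta:\ \|\zeta\|\le1,\ \ \langle\zeta,c_j\rangle\le\frac{\rho j}{n}\ \ (1\le j\le l)\Big\},\qquad h_l(x):=\max_{\zeta\in Z_l}\Big\{\frac{\langle\zeta,x\rangle}{\rho}-\frac{\|\zeta\|^2}{2}\Big\}.$$
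The maximizer $\zeta_l(x)$ is the projection of $x/\rho$ onto $Z_l$. Thus $h_l$ is convex and nonnegative, and its gradient $\zeta_l/\rho$ is $\rho^{-2}$-Lipschitz. We also have $h_0\ge\dots\ge h_n$ and $h_n(c_n)\le1$.

Omitting the argument $x$, put
$$r_l:=\max\Big\{1,\frac{\|\Pi_lx\|}{\rho}\Big\},\qquad H_l:=\sum_{t=1}^l\frac{h_{t-1}-h_t}{r_{t-1}},\qquad B:=\frac{9\lambda^2n^2}{\rho^2}.$$

**Lemma 2.**

(i) *For every $x$, we have $r_l\le1+h_l$, and $\|\zeta_j-\zeta_i\|^2\le2(H_j-H_i)$ for $i\le j$.*

(ii) *If $x$ is $k$-generic, then $h_k-h_n\le\lambda^2r_k$ and $H_n-H_k\le2\lambda^2$. Moreover, $h_l=h_n$ and $H_l=H_n$ whenever $l\ge k+B$.*

(iii) *If $x$ is $k$-generic and $\|\Pi_kx\|>8\rho$, then $h_n>13/2$.*

### 3.3 Lower bound under a general leakage condition

**Definition 1 (Leakage condition).** For $0\le l\le n$, let $g_l(x)\in\mathbb R^p$ and $\Omega_l(x)\in\mathbb R$ be Borel functions of $(x,v_1,\dots,v_l)$ that satisfy (5) at every $x$. This family has *leakage* $\Phi\ge0$ if
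$$\Omega_n(x)-\Omega_l(x)\le\frac{\Phi}{l-k}\qquad\text{whenever $x$ is $k$-generic and }k<l\le n.\tag{7}$$

**Theorem 1.** *Consider a family with leakage $\Phi$, and let $\sigma\ge0$. Suppose that*
$$N\le n/20\qquad\text{and}\qquad1080\,L^3W\Phi\le n\sigma^2.\tag{8}$$
*Then $g_n$ has an unbiased oracle with independent samples and variance at most $\sigma^2$ that has the following property. For every $(N,W)$-method, with probability at least $3/4$, the output is $k$-generic for some $k<n$. The probability is over the frame, the samples and the random bits.*

*Proof.* If $\Phi=0$, use the exact oracle. Otherwise $\sigma>0$, and we use the oracle $\mathbf g_n(x,\xi)$ obtained by applying (6) to the pairs $(g_j(x),\Omega_j(x))$. It is admissible by Lemma 1(i).

*Step 1: A simulated run.* We maintain a level, initially $0$. Suppose that a round begins at level $k$ and contains a query $x$ with sample $\xi$. Let $l$ be the least index with $k<l<n$ such that
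$$\Gamma(\xi)\cap\Big(\Omega_l(x),\ \Omega_l(x)+\frac{\Phi}{l-k}\Big]=\emptyset,\tag{9}$$
and let $l:=n$ if there is none. The simulation answers $\mathbf g_l(x,\xi)$. If $\Phi=0$, it takes $l:=\min\{k+1,n\}$ and answers $g_l(x)$. At the end of the round, the level becomes the largest $l$ used.

Fix all samples and random bits. Test (9) and the answer at index $l$ use only $v_1,\dots,v_l$. By induction, the event that the level equals $k$ after a given round is determined by $v_1,\dots,v_k$. On this event, the same vectors determine the transcript.

*Step 2: The simulated queries are generic.* By Step 1, we may apply (4) to each query at its current level, and to the output at the final level. All these points are generic at their levels, except with probability at most $(W+1)p^2e^{-4L}\le1/100$.

*Step 3: The simulation equals the true run.* Suppose that all these points are generic and that no sample has $\chi_{D+1}=1$. The second requirement fails with probability at most $1/20$. By (7) and (9), the grid of each query misses $(\Omega_l(x),\Omega_n(x)]$. Lemma 1(ii) shows that its simulated answer is the true answer. If $\Phi=0$, the same conclusion follows from (5) and (7). By induction over the rounds, the two runs coincide.

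*Step 4: The level grows slowly.* Let $\Phi>0$. The sample of a query is independent of the frame, of the query point, and of the current level $k$. If $l>k+i$ with $i\ge1$, then (9) failed at index $k+i$. Lemma 1(iii) gives
$$\mathbb E(l-k-1)_+\le\sum_{i=1}^n\frac{54L^2\Phi}{i\,\sigma^2}\le\frac{54L^3\Phi}{\sigma^2}.$$
By (8), the expected final level is at most $N+54L^3W\Phi/\sigma^2\le n/10$. If $\Phi=0$, the final level is at most $N$. In either case it equals $n$ with probability at most $1/10$.

The three failure probabilities sum to less than $1/4$. ∎

## 4 Applications to Fixed-Point Problems and Convex Minimization

### 4.1 Round complexity of stochastic fixed-point problems

**(a) The hard operator.** Put
$$\rho:=\max\{1,\sqrt{32\lambda n}\},\qquad s:=16\lambda\rho.$$
Define a vector $\omega\in[0,\frac12]^n$ as follows.

- *Case I: $32\lambda n\le1$.* Put $\omega_j:=(n-j)/(2n)$. Here $s\le1/(2n)$.
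- *Case II: $32\lambda n>1$.* Put $\omega_j:=\min\{sX_j,\frac12\}$, where the $X_j$ are independent standard exponential variables. Here $s^2=8192\lambda^3n$, so (2) gives $s\le0.1\,n^{-1/4}$.

For $0\le l\le n$, let
$$q_l(x):=\sum_{j\le l}\big(-1-\langle v_j,x\rangle\big)_+^2,\qquad w_l:=h_l+q_l-1,\qquad a_l:=[w_l]_0^5.$$
For $a\in[0,5]$, define a running maximum and its mean increments by
$$y_j:=\min\big\{5,\ \tfrac12-\langle v_j,x\rangle+\omega_j\big\},\qquad M_j(a):=\max\{a,y_1,\dots,y_j\},$$
$$\pi_j(a):=\mathbb E_\omega\big[M_j(a)-M_{j-1}(a)\big].$$
Our family is
$$g_l:=a_l\nabla w_l-\sum_{j\le l}\pi_j(a_l)\,v_j,\qquad \Omega_l:=3000\Big(H_l+q_l+\sum_{t=1}^l\pi_t(a_t)^2\Big).\tag{10}$$
The vector $\omega$ is averaged out, so these are deterministic functions of $(x,v_1,\dots,v_l)$.

**Lemma 3.** *The map $\mathbb I-g_n/51$ is nonexpansive, and $g_n(c_n)=0$. If $x$ is $k$-generic for some $k<n$, then $\langle g_n(x),x-c_n\rangle\ge1/32$.*

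**Lemma 4.** *The family (10) satisfies (5) at every $x$. For $\|x\|\le\sqrt n$, it satisfies (7) with $\Phi=0$ in Case I and with $\Phi=C\lambda^3n$ in Case II.*

**(b) Main result 1: The number of rounds.**

**Theorem 2.** *Suppose that an $(N,W)$-method guarantees $\mathbb E\|G\hat x\|\le\epsilon$ for every instance on $\mathbb R^p$ satisfying Assumption 1. Then, with $L=\log(8pW)$,*
$$N+1\ \ge\ c\,\min\Big\{\frac R\epsilon,\ \ \frac p{L^2},\ \ \frac{\sqrt p}{L}+\frac{p^{3/2}\sigma^2}{L^6\,W\epsilon^2}\Big\}.\tag{11}$$

*Proof.* Let $T$ be the minimum in (11), and put $n:=\lfloor c_1T\rfloor$ for a small absolute constant $c_1\le1/256$. It suffices to rule out the case where $n\ge1$ and $N\le n/20$. For small $c_1$, condition (2) holds and $\gamma:=128n\epsilon/R\le1/51$.

*Step 1: The instance.* Let $P$ be the projection onto the ball of radius $\sqrt n$ about $0$. For $x\in\mathbb R^p$, put $x':=\sqrt n\,x/R$ and $u:=Px'$, and define
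$$Fx:=\frac R{\sqrt n}\big(u-\gamma g_n(u)\big),\qquad\text{so that}\qquad Gx=\frac R{\sqrt n}(x'-u)+128\sqrt n\,\epsilon\,g_n(u).$$
By Lemma 3, $F$ is nonexpansive and fixes the point $Rc_n/\sqrt n$, whose norm is $R$.

The point $u$ is a positive multiple of $x$, so $x$ and $u$ are $k$-generic simultaneously. We also have $\langle x'-u,u-c_n\rangle\ge0$ and $\|u-c_n\|\le2\sqrt n$. If $x$ is $k$-generic with $k<n$, then Lemma 3 yields
$$\|Gx\|\ge\frac{128\sqrt n\,\epsilon}{32\cdot2\sqrt n}=2\epsilon.\tag{12}$$

*Step 2: The oracle.* The first term of $Gx$ does not depend on the frame. Hence an oracle for $g_n\circ P$ with variance at most
$$\bar\sigma^2:=\frac{\sigma^2}{128^2n\epsilon^2}$$
is equivalent to an oracle for $G$ with variance at most $\sigma^2$.

By Lemma 4, the family $(g_l\circ P,\Omega_l\circ P)$ has leakage $\Phi$. In Case I, condition (8) holds because $\Phi=0$. In Case II, we have $n>\sqrt p/(128L)\ge2c_1\sqrt p/L$. The definition of $n$ then gives
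$$n\le\frac{2c_1p^{3/2}\sigma^2}{L^6W\epsilon^2},\qquad\text{and so}\qquad L^3W\Phi\le\frac{CL^6Wn}{p^{3/2}}\le\frac{2Cc_1\sigma^2}{\epsilon^2}.$$
For small $c_1$, this is (8) with variance $\bar\sigma^2$.

*Step 3: Conclusion.* By Theorem 1 and (12), $\|G\hat x\|\ge2\epsilon$ with probability at least $3/4$. Some fixed frame therefore gives $\mathbb E\|G\hat x\|\ge3\epsilon/2$, a contradiction. ∎

### 4.2 The optimal dependence on the delay

**(a) A matching method.** Let $\epsilon\le R$, and put
$$J:=\lceil\log_2(16R/\epsilon)\rceil,\qquad \mu_j:=2^{j-J},\qquad m_j:=\sum_{i=1}^j\mu_i,\qquad \epsilon_0:=\frac{\epsilon}{16J}.$$
Start from $x_0:=0$. In stage $j=1,\dots,J$, begin at $u=x_{j-1}$ and repeat the following update $2/\mu_j$ times:
$$u\leftarrow u-\frac1{1+m_j}\Big(\overline{\mathbf G}(u)+\sum_{i=1}^j\mu_i(u-x_{i-1})\Big).\tag{13}$$
Here $\overline{\mathbf G}(u)$ averages $b_j:=\max\{1,\lceil\mu_j\sigma^2/(2\epsilon_0^2)\rceil\}$ calls made in one round. The last point of the stage is $x_j$.

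**Theorem 3.** *Under Assumption 1, scheme (13) gives $\mathbb E\|Gx_J\|^2\le\epsilon^2$. It uses $N\le64R/\epsilon$ rounds and at most $N+256J^3\sigma^2/\epsilon^2$ calls.*

*Proof.* The counts follow by summing over the stages. Put $G_j:=G+\sum_{i=1}^j\mu_i(\mathbb I-x_{i-1})$. Let $z_j$ be its zero, with $z_0:=x^\star$.

Since $G_{j-1}z_j=\mu_j(x_{j-1}-z_j)$ and $G_{j-1}$ is monotone,
$$\|x_{j-1}-z_j\|^2+\|z_j-z_{j-1}\|^2\le\|x_{j-1}-z_{j-1}\|^2.\tag{14}$$

The mean of update (13) is $(Fu+\sum_{i\le j}\mu_ix_{i-1})/(1+m_j)$. This is a contraction with factor $(1+m_j)^{-1}$ and fixed point $z_j$. Put $e_j:=(\mathbb E\|x_j-z_j\|^2)^{1/2}$. Unbiasedness, (14) and $m_j\ge\mu_j$ give
$$e_j^2\le(1+\mu_j)^{-4/\mu_j}e_{j-1}^2+\frac{\sigma^2}{2\mu_jb_j}\le\frac{e_{j-1}^2}{16}+\frac{\epsilon_0^2}{\mu_j^2}.$$
Thus $\mu_je_j\le\frac12\mu_{j-1}e_{j-1}+\epsilon_0$, and so
$$\sum_{j=0}^J\mu_je_j\le2\mu_0R+2J\epsilon_0\le\epsilon/4.$$

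Next, $Gz_j-Gz_{j-1}=-m_{j-1}(z_j-z_{j-1})-\mu_j(z_j-x_{j-1})$. By (14) and $m_{j-1}\le\mu_j$, this vector has norm at most $4\mu_{j-1}\|x_{j-1}-z_{j-1}\|$. Since $G$ is $2$-Lipschitz and $\mu_J=1$, we conclude that
$$(\mathbb E\|Gx_J\|^2)^{1/2}\le4\sum_{j=0}^J\mu_je_j\le\epsilon.\qquad∎$$

**(b) Main result 2: Iteration-complexity and delay tolerance.**

**Corollary 1.** *Let $0<\epsilon\le R/4$ and $L:=\log(8pK^\star)$.*

(i) ***General bounds.*** *For all $p$, $\tau$ and $\sigma\ge0$,*
$$c\Big(\frac{\sigma^2}{\epsilon^2}+\frac1{L^3}\min\Big\{\frac{\tau R}\epsilon,\ \tau p,\ \tau\sqrt p+\frac{\sqrt\tau\,p^{3/4}\sigma}{\epsilon}\Big\}\Big)\le K^\star\le\frac{256J^3\sigma^2}{\epsilon^2}+\frac{64\tau R}\epsilon.$$

(ii) ***Optimal complexity.*** *Suppose that $p\ge R/\epsilon$ and $\tau\le p^{3/2}\sigma^2/R^2$, or that $p\ge(R/\epsilon)^2$. Then*
$$K^\star=\widetilde\Theta\Big(\frac{\sigma^2}{\epsilon^2}+\frac{\tau R}\epsilon\Big).$$

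(iii) ***Delay tolerance.*** *If $\tau\le\sigma^2/(R\epsilon)$, then $K^\star\le320J^3\sigma^2/\epsilon^2$. Conversely, if $p\ge R/\epsilon$ and $K^\star\le\theta\sigma^2/\epsilon^2$, then*
$$\tau\le CL^6\,\theta\max\Big\{1,\frac\theta{\sqrt p}\Big\}\frac{\sigma^2}{R\epsilon}.$$

*Proof.* The upper bounds follow from Theorem 3 and Section 2.2.

For the statistical term, take $F\equiv\pm4\epsilon e_1$, with Gaussian noise of variance $\sigma^2$ along $e_1$. The two residuals at any point sum to at least $8\epsilon$. The output laws of a successful method are therefore at total variation distance at least $3/4$. Some answer must be available to it, so $K^\star\ge\tau$. If $\sigma>0$, Pinsker's inequality also gives $4\epsilon\sqrt{K^\star}/\sigma\ge3/4$.

Now apply Theorem 2 with $W=K^\star$ and $N+1\le2K^\star/\tau$. If the minimum in (11) is its third term, then
$$K^\star\ge\frac{c\tau\sqrt p}{L}\qquad\text{and}\qquad(K^\star)^2\ge\frac{c\tau p^{3/2}\sigma^2}{L^6\epsilon^2}.$$
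The other two cases are immediate, which proves (i). Under either hypothesis of (ii), the minimum in (i) equals $\tau R/\epsilon$. Under the hypotheses of the converse in (iii), the minimum in (11) is at least $L^{-6}(R/\epsilon)\min\{1,\sqrt p/\theta\}$, which gives the claim. ∎

**Remark 1 (Scope).** We do not determine $K^\star$ for all parameters. In particular, we do not claim that (11) is sharp when its second or third term is the smallest. The hard oracle has bounded variance, but it has large higher moments and need not be Lipschitz for a fixed sample. Our bounds beyond $\sqrt p$ rounds therefore do not cover sub-Gaussian noise or sample-wise co-coercive oracles.

### 4.3 Stochastic convex minimization

We now consider the model of [8], normalized to unit radius and unit second moment.

**Assumption 2.** The function $f:\mathbb R^p\to\mathbb R$ is convex and has a minimizer of norm at most $1$. A call at $x$ returns $\mathbf g(x,\xi)$ for a fresh, independent sample $\xi$, with $\mathbb E\,\mathbf g(x,\xi)\in\partial f(x)$ and $\mathbb E\|\mathbf g(x,\xi)\|^2\le1$.

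**Theorem 4.** *Suppose that an $(N,W)$-method guarantees $\mathbb Ef(\hat x)-\min f\le\epsilon$ under Assumption 2. Then, with $L=\log(8pW)$,*
$$N+1\ \ge\ \frac c{L^2}\min\Big\{\frac1{\epsilon^2},\ \ \frac{p^{1/3}}{\epsilon^{2/3}},\ \ \frac{p^{2/3}}{(1+W\epsilon^2)^{1/6}}\Big\}.\tag{15}$$

*Proof.* Let $T$ be the minimum in (15), and put $n:=\lfloor c_1T/L^2\rfloor$. For small $c_1$, condition (2) holds. As before, suppose that $n\ge1$ and $N\le n/20$. We use the wall with
$$\rho:=\min\Big\{\frac12,\frac1{32\lambda n}\Big\}.$$

*Step 1: The function.* Put
$$\psi_l(x):=\max\Big\{0,\ \max_{1\le j\le l}\Big(1-\frac j{2n}-\langle v_j,x\rangle\Big)\Big\},\qquad f_l:=\int_0^1\max\{\psi_l,\ h_l-1-t\}\,dt.$$
Let $u_l$ be the gradient of the first affine piece that attains $\psi_l$, with the zero piece listed first. The function $f_l$ is convex and has the subgradient
$$g_l:=a_l\frac{\zeta_l}\rho+(1-a_l)u_l,\qquad\text{where now}\qquad a_l:=[h_l-1-\psi_l]_0^1.$$
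We have $\|g_l\|\le1/\rho$, $f_n\ge0$ and $f_n(c_n)=0$.

Let $x$ be $k$-generic with $k<n$. If $\|\Pi_kx\|\le8\rho$, then $\psi_n\ge\frac12-8\lambda\rho\ge\frac14$. Otherwise Lemma 2(iii) gives $f_n\ge h_n-\frac32>5$. In both cases,
$$f_n(x)\ge1/4.\tag{16}$$

*Step 2: Condition (5).* The sequence $a_l$ is nonincreasing. Let $S_l$ count the indices $1\le t\le l$ with $\psi_t>\psi_{t-1}$ and $a_t<1$. For $i\le j$,
$$g_j-g_i=a_j\frac{\zeta_j-\zeta_i}\rho+(a_j-a_i)\Big(\frac{\zeta_i}\rho-u_j\Big)+(1-a_i)(u_j-u_i).$$
The last term has norm at most $2$, and it vanishes unless $S_j>S_i$. Using Lemma 2(i) and $(a_i-a_j)^2\le a_i-a_j$, we obtain (5) with
$$\Omega_l:=12\Big(\frac{H_l-a_l}{\rho^2}+S_l\Big).$$

*Step 3: Leakage.* Let $x$ be $k$-generic and let $l>k$. If $a_n=1$, then $a_l=a_n$ and $S_l=S_n$.

Suppose instead that $a_n<1$, so that $h_n<2+\psi_n$. Each $-v_j$ lies in $Z_n$, and $\rho\le\frac12$. Together with $h_n\ge0$, this gives $h_n\ge2\psi_n-\frac52$. Hence $h_n<\frac{13}2$, and Lemma 2(iii) gives $\|\Pi_kx\|\le8\rho$. Therefore
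$$|\langle v_t,x\rangle|\le8\lambda\rho\le\frac1{4n}\qquad(t>k).$$
It follows that $\psi_n=\psi_{k+1}$. Consequently, $S_l=S_n$ and $a_l-a_n\le h_l-h_n$.

In both cases, Lemma 2(ii) shows that $\Omega_n-\Omega_l\le120\lambda^2/\rho^2$, and that this difference vanishes if $l-k\ge B$. If $\rho=\frac12$, then $B\le1$ and the leakage is $0$. Otherwise the leakage is
$$\Phi=120\lambda^2B/\rho^2\le C\lambda^8n^6.$$

*Step 4: Scaling.* Put $f(x):=8\epsilon f_n(\sqrt n\,x)$, which is minimized at $c_n/\sqrt n$. By the first two terms of $T$, and for small $c_1$, its chosen subgradient has norm at most
$$8\epsilon\sqrt n\,\max\{2,32\lambda n\}\le\tfrac12.$$
An oracle for $g_n$ with variance at most $\bar\sigma^2:=1/(128n\epsilon^2)$ therefore yields an oracle satisfying Assumption 2. By the third term of $T$,
$$L^3W\Phi\le\frac{CL^{11}Wn^6}{p^4}\le\frac{Cc_1^6}{\epsilon^2},$$
so (8) holds for small $c_1$. Theorem 1 and (16) give a frame with $\mathbb Ef(\hat x)-\min f\ge3\epsilon/2$, a contradiction. ∎

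Under Assumption 2, Carmon et al. [8, Theorem 1] attain expected error $\epsilon$ with $\widetilde{\mathcal O}(p^{1/3}\epsilon^{-2/3})$ rounds and $\widetilde{\mathcal O}(p^{1/3}\epsilon^{-2/3}+\epsilon^{-2})$ calls. Combining this with (15) gives the following result.

**Corollary 2.** *Let $p^{-1/2}\le\epsilon\le p^{-1/4}$. Under Assumption 2, every method with expected error $\epsilon$ and $\widetilde{\mathcal O}(p^2\epsilon^2)$ calls needs $\widetilde\Omega(p^{1/3}\epsilon^{-2/3})$ rounds. This number of rounds is attained, up to logarithmic factors, with $\widetilde{\mathcal O}(\epsilon^{-2})$ calls.*

**Remark 2 (Fixed points versus minimization).** Consider the accuracy at which the dimension-free method takes $p$ sequential steps. This is $\epsilon=R/p$ for (CE), and $\epsilon=p^{-1/2}$ under Assumption 2. With a near-optimal number of samples, minimization then takes $\widetilde\Theta(p^{2/3})$ rounds, while (CE) takes $\widetilde\Theta(p)$ rounds.

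Bubeck et al. [7] conjectured that the depth $p^{1/3}\epsilon^{-2/3}$ is optimal for exact gradients and arbitrary polynomial work. Corollary 2 concerns stochastic gradients and a restricted budget, and it does not decide that conjecture.

## A Appendix: Proofs of the Technical Lemmas

### A.1 Proof of Lemma 1

On one affine piece of $\varphi$, condition (5) gives $\|\varphi(t)-\varphi(t')\|^2\le|t-t'|$. The same bound holds between any two knots. Every interval splits into at most three intervals of these kinds, so
$$\|\varphi(t)-\varphi(t')\|^2\le3|t-t'|.$$

(i) Condition on $U$. The mean of (6) telescopes to $\varphi(\Omega_n)=g_n$. Since $0\le t_d-t_{d-1}\le2^{1-d}\eta$ and the $\chi_d$ are independent, the variance is at most
$$\sum_{d=1}^{D+1}2^d\cdot3\cdot2^{1-d}\eta=\sigma^2.$$

(ii) Only $t_0,\dots,t_{d^*}$ enter (6), and $d^*\le D$. Their grids are contained in $\Gamma(\xi)$. These points are therefore the same whether they are computed from $\Omega_l$ or from $\Omega_n$.

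(iii) Given $d^*$, the interval meets the grid with probability at most $2^{d^*}\ell/\eta$. Moreover,
$$\mathbb E\,2^{d^*}\le1+\sum_{d=1}^{D+1}2^d\,\mathbb P(\chi_d=1)=D+2\le3L,$$
and $\eta\ge\sigma^2/(18L)$. Finally, $2^{-D-1}\le1/(20W)$. ∎

### A.2 Proof of Lemma 2

Write $Q(\zeta):=\langle\zeta,x\rangle/\rho-\|\zeta\|^2/2$. The optimality conditions for $\zeta_i$ give multipliers $\nu_i\ge0$ and $\beta_j\ge0$, satisfying complementary slackness, such that
$$\frac x\rho=(1+\nu_i)\zeta_i+\sum_{j\le i}\beta_jc_j.$$
Applying $\Pi_i$ gives
$$\Pi_ix/\rho=(1+\nu_i)\Pi_i\zeta_i,\qquad\text{and hence}\qquad1+\nu_i\ge r_i.\tag{17}$$
If $\nu_i>0$, then $\|\zeta_i\|=1$, so $\langle\zeta_i,\zeta_i-\zeta\rangle\ge\frac12\|\zeta_i-\zeta\|^2$ on $Z_i$. Expanding $Q$ at $\zeta_i$ therefore yields
$$h_i-Q(\zeta)\ge\frac{1+\nu_i}2\|\zeta-\zeta_i\|^2\qquad(\zeta\in Z_i).\tag{18}$$

(i) Every unit vector in the range of $\Pi_l$ lies in $Z_l$. Hence
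$$h_l\ge\|\Pi_lx\|/\rho-\tfrac12,\tag{19}$$
and $r_l\le1+h_l$. Take $\zeta=\zeta_j$ in (18). Since $r_t$ is nonincreasing, we get
$$\|\zeta_j-\zeta_i\|^2\le2(h_i-h_j)/r_i\le2(H_j-H_i).$$

(ii) Let $u$ be the projection of $\zeta_k$ onto the convex cone generated by the vectors $c_{k+i}-c_k$, $i\ge1$. Write
$$u=\sum_ib_i(c_{k+i}-c_k)=\sum_iu_iv_{k+i},\qquad b_i\ge0,\qquad u_i=\sum_{i'\ge i}b_{i'}.$$
By (17), $\zeta_k$ is $k$-generic. Summation by parts and the Cauchy–Schwarz inequality give
$$\|u\|^2=\langle u,\zeta_k\rangle\le\alpha\|\Pi_k\zeta_k\|\sum_ib_i\sqrt i=\alpha\|\Pi_k\zeta_k\|\sum_iu_i\big(\sqrt i-\sqrt{i-1}\big)\le\lambda\|\Pi_k\zeta_k\|\,\|u\|.$$

The vector $\zeta_k-u$ lies in the polar cone and has norm at most $\|\zeta_k\|$. Its first $k$ frame coordinates are those of $\zeta_k$. Hence $\zeta_k-u\in Z_n$, and (17) gives
$$h_k-h_n\le\frac{\langle u,x\rangle}\rho=(1+\nu_k)\|u\|^2\le\lambda^2(1+\nu_k)\|\Pi_k\zeta_k\|^2\le\lambda^2r_k.\tag{20}$$
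Genericity also gives $\|\Pi_nx\|^2\ge(1-n\alpha^2)\|\Pi_kx\|^2$. Thus $r_n\ge r_k/2$, and so $H_n-H_k\le2\lambda^2$.

By (18) and (20), $\|\zeta_l-\zeta_k\|\le\sqrt2\lambda$ for every $l\ge k$. If $j>l\ge k+B$, then
$$\langle\zeta_l,c_j\rangle\le\frac{\rho k}n+(\alpha+\sqrt2\lambda)\sqrt{j-k}\le\frac{\rho k}n+3\lambda\sqrt{j-k}\le\frac{\rho j}n.$$
Therefore $\zeta_l\in Z_n$, which gives $h_l=h_n$ and $H_l=H_n$.

(iii) Here $r_k>8$. By (19), (20) and (2), we have $h_n\ge(1-\lambda^2)r_k-\frac12>\frac{13}2$. ∎

### A.3 Proof of Lemma 3

We drop the index $n$ from $g,w,a,q$. The symbol $\Delta$ denotes the difference between the values at two points $x$ and $x'$.

Let $\mathcal C:=\{w\le5\}$, a closed convex set. Every segment splits into at most three segments, each lying in $\mathcal C$ or in $\{w\ge5\}$. It is therefore enough to verify Lipschitz bounds within each of these two sets.

*The wall term.* We have $a\nabla w=\nabla\Psi$ for the convex function $\Psi(x):=\int_{-\infty}^{w(x)}[t]_0^5\,dt$. Since $\rho\ge1$, the gradient $\nabla w$ is $3$-Lipschitz. On $\mathcal C$ we have $q\le6$, so $\|\nabla w\|^2\le(1+2\sqrt6)^2\le35$. On $\{w\ge5\}$ we have $a=5$. Hence $\nabla\Psi$ is $50$-Lipschitz.

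Convexity of $w$ also gives $\langle\Delta\nabla\Psi,\Delta x\rangle\ge\Delta a\,\Delta w\ge(\Delta a)^2$. Averaging this with the Baillon–Haddad inequality yields
$$\langle\Delta\nabla\Psi,\Delta x\rangle\ge\tfrac12(\Delta a)^2+\tfrac1{100}\|\Delta\nabla\Psi\|^2.\tag{21}$$

*The running maximum.* On $\{w\ge5\}$, all $\pi_j$ vanish and $g=\nabla\Psi$. Now let $x,x'\in\mathcal C$. At these points,
$$\tfrac12-\langle v_j,\cdot\rangle+\omega_j\le2+\sqrt6<5,$$
so $\Delta y_j=-\langle v_j,\Delta x\rangle$.

Fix $\omega$ and put $\delta_j:=M_j-M_{j-1}$. At each point, $\delta_j\ge0$, $y_j\le M_j$ and $\delta_j(M_j-y_j)=0$. These relations imply $\Delta\delta_j\,\Delta y_j\ge\Delta\delta_j\,\Delta M_j$. Summing over $j$ and using $M_0=a$ gives
$$\sum_j\Delta\delta_j\,\Delta y_j\ge\frac12\sum_j(\Delta\delta_j)^2+\frac12(\Delta M_n)^2-\frac12(\Delta a)^2.$$
Average over $\omega$, apply Jensen's inequality, and add (21):
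$$\begin{aligned}\langle\Delta g,\Delta x\rangle&\ge\tfrac12\|\Delta\pi\|^2+\tfrac1{100}\|\Delta\nabla\Psi\|^2+\tfrac12\mathbb E_\omega(\Delta M_n)^2\\&\ge\tfrac1{102}\|\Delta g\|^2+\tfrac12\mathbb E_\omega(\Delta M_n)^2.\end{aligned}\tag{22}$$
Thus $\mathbb I-g/51$ is nonexpansive on both sets, and hence on $\mathbb R^p$.

*The zero and the gap.* At $c_n$ we have $w\le0$ and $y_j\le0$. Hence $a=M_n=0$ and $g(c_n)=0$.

Let $x$ be $k$-generic with $k<n$. If $w(x)\ge5$, convexity gives $\langle g(x),x-c_n\rangle\ge25$. Otherwise $h_n\le6$, so $\|\Pi_kx\|\le8\rho$ by Lemma 2(iii). Then $M_n\ge y_n\ge\frac12-\frac s2\ge\frac14$. Inequality (22) with $x'=c_n$ gives the bound $1/32$. ∎

### A.4 Proof of Lemma 4

*Condition (5).* Put $E_l:=H_l+q_l$ and $\bar h_l:=\min\{h_l,6\}$. Replacing $h_l$ by $\bar h_l$ does not change $a_l$. By Lemma 2(i),
$$\bar h_{t-1}-\bar h_t\le7\,\frac{h_{t-1}-h_t}{1+h_{t-1}}\le7(H_t-H_{t-1}).$$
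Hence $|a_t-a_{t-1}|\le7(E_t-E_{t-1})$.

Fix $i<j$. Let $a^-$ and $a^+$ be the least and greatest of $a_i,\dots,a_j$, and put $o:=a^+-a^-\le5$. Then $o^2\le35(E_j-E_i)$.

Lemma 2(i) and the identity $\|\nabla q_j-\nabla q_i\|^2=4(q_j-q_i)$ give
$$\|\nabla w_j-\nabla w_i\|^2\le6(E_j-E_i).$$
If $a_i\ne a_j$, then $q_i<6$, and so $\|\nabla w_i\|\le6$. Therefore
$$\|a_j\nabla w_j-a_i\nabla w_i\|\le5\sqrt{6(E_j-E_i)}+6o.$$

Each $\pi_t(a)=\mathbb E_\omega(y_t-M_{t-1}(a))_+$ is nonincreasing in $a$. By telescoping, $\sum_t(\pi_t(a^-)-\pi_t(a^+))\le o$. It follows that
$$\Big\|\sum_{t\le j}\pi_t(a_j)v_t-\sum_{t\le i}\pi_t(a_i)v_t\Big\|\le o+\Big(\sum_{i<t\le j}\pi_t(a_t)^2\Big)^{1/2}.$$
Altogether,
$$\|g_j-g_i\|\le54\sqrt{E_j-E_i}+\Big(\sum_{i<t\le j}\pi_t(a_t)^2\Big)^{1/2}.$$
Since $54^2+1\le3000$, this proves (5).

*Condition (7).* Let $x$ be $k$-generic with $\|x\|\le\sqrt n$, and let $l>k$. For $t>k$ we have $|\langle v_t,x\rangle|\le\alpha\sqrt n\le1$, so $q_n=q_l$. By Lemma 2(ii), $H_n-H_l$ is at most $2\lambda^2B/(l-k)$, and it vanishes if $B\le1$.

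If $\|\Pi_kx\|>8\rho$, then Lemma 2(iii) gives $a_t=5$ and $\pi_t(a_t)=0$ for all $t$. Otherwise $|\langle v_t,x\rangle|\le s/2$ for $t>k$. For $t\ge k+2$, this gives
$$\pi_t(a_t)\le\mathbb E_\omega(s+\omega_t-\omega^*)_+,\qquad\text{where}\quad\omega^*:=\max_{k<j<t}\omega_j.\tag{23}$$

In Case I, we have $\omega^*-\omega_t\ge1/(2n)\ge s$, so (23) vanishes. Since $B\le1$ as well, we may take $\Phi=0$.

In Case II, we use $\omega_t\le sX_t$ and the bound $\mathbb E(X_t-u)_+\le e^{-u}$, valid for all real $u$. The variable $\exp(-\max_{k<j<t}X_j)$ is the minimum of $t-k-1$ independent uniform variables on $[0,1]$, so its mean is $1/(t-k)$. Also, $1/(2s)\ge5n^{1/4}\ge\log n$. Hence
$$\pi_t(a_t)\le es\,\mathbb E\,e^{-\omega^*/s}\le es\Big(\frac1{t-k}+e^{-1/(2s)}\Big)\le\frac{2es}{t-k}.$$
Summing the squares over $t>l$ gives
$$\Omega_n-\Omega_l\le\frac{3000\,(2\lambda^2B+4e^2s^2)}{l-k}.$$
Since $B=9\lambda n/32$ and $s^2=8192\lambda^3n$, this is (7) with $\Phi=C\lambda^3n$. ∎

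## References

1. Z. Allen-Zhu. How to make the gradients small stochastically: even faster convex and nonconvex SGD. *NeurIPS*, 2018.
2. D. Amelunxen, M. Lotz, M. B. McCoy, J. A. Tropp. Living on the edge: phase transitions in convex programs with random data. *Inf. Inference* 3, 2014.
3. Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.* 199, 2023.
4. Y. Arjevani, O. Shamir, N. Srebro. A tight convergence analysis for stochastic gradient descent with delayed updates. *ALT*, 2020.
5. K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*. Cambridge University Press, 1997.
6. H. H. Bauschke, P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. Springer, 2017.
7. S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, A. Sidford. Complexity of highly parallel non-smooth convex optimization. *NeurIPS*, 2019. arXiv:1906.10655.
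8. Y. Carmon, A. Jambulapati, Y. Jin, Y. T. Lee, D. Liu, A. Sidford, K. Tian. ReSQueing parallel and private stochastic convex optimization. *FOCS*, 2023.
9. Y. Censor, Y. Shehu. Minimax round complexity of delayed first-order methods for monotone variational inequalities. arXiv:2612.09460, 2026.
10. L. Chen, L. Luo. Near-optimal algorithms for making the gradient small in stochastic minimax optimization. *J. Mach. Learn. Res.* 25, 2024.
11. D. J. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan, B. Woodworth. The complexity of making the gradient small in stochastic convex optimization. *COLT*, 2019.
12. Z. Huang, L. Khachiyan, K. Sikorski. Approximating fixed points of weakly contracting mappings. *J. Complexity* 15, 1999.
13. R. Impagliazzo, R. Lei, T. Pitassi, J. Sorrell. Reproducibility in learning. *STOC*, 2022.
14. A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *J. Complexity* 10, 1994.
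15. N. Nguyen-Trung, Q. Tran-Dinh. A class of accelerated fixed-point-based methods with delayed inexact oracles and its applications. arXiv:2512.13547, 2025.
16. Z. Nie, A. Shyam, B. Bullins. Bias-reduced and parallel heavy-tailed stochastic convex optimization in $\ell_p$ geometries. arXiv:2611.21844, 2026.
17. K. Novoselov, Y. Dorn, D. Dvinskikh, A. Gasnikov. Optimal rates for federated variational inequalities under different relaxations of bounded variance assumption. arXiv:2610.12641, 2026.
18. J. Park, E. K. Ryu. Exact optimal accelerated complexity for fixed-point iterations. *ICML*, 2022.
19. C.-H. Rhee, P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Oper. Res.* 63, 2015.
20. B. Woodworth, J. Wang, A. Smith, B. McMahan, N. Srebro. Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. *NeurIPS*, 2018.
21. T. Yang, T. Jiang, Y. Chi, A. Cutkosky, L. Xiao. Stochastic inertial Krasnosel'skii–Mann iteration achieves near-optimal sample complexity. arXiv:2609.28543, 2026.
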